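# ReX: Consistent Translation Averaging on Regular Surface and Volume Layouts When Almost All Directions Are Random Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation averaging estimates camera locations from the directions between pairs of cameras. Its recovery theory concerns viewing graphs whose degrees grow with the number $n$ of cameras, whereas in a large capture each camera sees only a few neighbors. We study bounded-degree graphs on *regular layouts*: the cameras are spread quasi-uniformly near a curve, surface or volume, and are linked by small, well-shaped triangles. Each direction is independently an inlier with probability $\rho$, and is otherwise a random outlier.

We propose **ReX**, which corrupts the data further and extrapolates back to no corruption. On surfaces and volumes, for a known corruption law with nondegenerate symmetric inlier noise, its relative root-mean-square error tends to zero whenever $\rho=n^{-o(1)}$. The outliers may be cycle-consistent, and almost every camera may have no inlier measurement. For uniform outliers and positively aligned noise, any fixed accuracy is reached without knowing $\rho$ or the noise law.

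The condition on $\rho$ is sharp: for each $\delta>0$, some class of regular layouts defeats every estimator when $\rho\le n^{-\delta}$. Along curves, any fixed Gaussian noise rules out consistency, even without outliers.

## 1 Introduction

Global Structure-from-Motion first estimates camera rotations and then solves translation averaging (TA). The input of TA is a viewing graph $G=([n],E)$ and, for each oriented edge $e=(i,j)$, a measurement of

$$d_e^*=\frac{x_i-x_j}{|x_i-x_j|}.$$

The task is to find the locations $x_i\in\mathbb R^3$ up to translation and positive scaling.

Directions carry no lengths, so scale must be passed from one part of the graph to another. When this fails, the reconstruction drifts in scale or collapses. The TriP method of Fan, Li, Wang and Shi [1] makes the process explicit by synchronizing the log-scales of overlapping triangles. Its authors argue that realistic instances have low-dimensional layouts, local viewing graphs and coherent outliers, and they test on grids and tori. Their theorems, however, concern the complete graph.

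This leaves a basic question. On a large local viewing graph, when is scale drift unavoidable, and how much corruption can be tolerated when it is avoidable?

One might expect the inlier edges to need a large connected component through which scale can travel. We show that on surfaces and volumes they do not.

### 1.1 Related work

Exact recovery under adversarial corruption is known for ShapeFit [2], for LUD [3, 4], and for the initialization of Cycle-Sync [5]. In $\mathbb R^3$, their probabilistic guarantees assume Gaussian locations, polynomially large degrees and a vanishing corrupted fraction. TriP [1] recovers the clean triangle scales on the complete graph if each camera has fewer than $n/24$ corrupted edges. TriDE [6] repairs a large fraction of the directions on random geometric graphs. It needs at least logarithmic degrees, and keypoint matches from which each true direction can be regenerated.

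The closest work on bounded-degree geometric graphs is that of Abbe et al. [7]. They show that synchronization over a compact group on a lattice fails at high noise in every dimension. For $SO(2)$ in the plane, it fails for every smooth positive noise density. They also analyze noisy displacements, which form a linear problem. Directions behave differently from both cases.

Several of our tools are borrowed.

- Adding noise and extrapolating is the SIMEX idea of Cook and Stefanski [8], also used in quantum error mitigation [9].
- Pairing polynomial approximation with moment matching is standard in functional estimation [10].
- Our inner iteration is a power method related to the spectral solver of [11]. Similar operator products occur in the homogenization theory of [12].
- The link between planar direction constraints and linear elasticity is classical. The stability of scale that we use is analogous to orientational order in two-dimensional crystals [13].
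- The analytic lemmas adapt arguments of Bogovskiĭ [14], Meyers [15], Lewis [16], and Hajłasz and Koskela [17].

### 1.2 Our Method and Contributions

After $m$ steps of alternating least squares, the estimated locations are a polynomial in the measured directions. On clean data, this polynomial converges to the truth at a rate independent of $n$. On corrupted data it is biased, but it concentrates. ReX removes the bias by extrapolation.

- We prove consistency on regular layouts of dimension two and three for inlier probability $n^{-o(1)}$, given a known corruption law with nondegenerate noise. To our knowledge, this is the first consistency theorem for TA with outliers on bounded-degree graphs.
- For uniform outliers, and under a sign condition on the noise, triangle closure lets ReX calibrate itself from the data.
- We prove that $n^{-o(1)}$ is the exact condition for consistency on all regular classes, and that consistency fails in dimension one under Gaussian noise.

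## 2 The ReX Framework

**Measurement model.** Let $L_j$ be the Legendre polynomial of degree $j$, with $L_j(1)=1$.

1. *Inliers.* Each edge is independently an inlier with probability $\rho\in(0,1]$. Its direction $d_e$ is then drawn independently from a law invariant under rotations about $d_e^*$, with the same angular law on every edge. Put $\tau_j=\mathbb E[L_j(\langle d_e,d_e^*\rangle)\mid\text{inlier}]$. The noise is *nondegenerate* if every $\tau_j\neq0$.
2. *Outliers.* On every other edge, $d_e=Z_e=\zeta_e(\xi_i,\xi_j,\xi_e)\in S^2$. The latent variables $\xi$ are independent of each other and of the randomness in item 1. The law of $Z$ may depend on $G$ but not on $x$.
3. *Adversary.* An adversary who sees $x$ and $d$ replaces $d$ by unit vectors $\tilde d$ with $\mathbb E\,|E|^{-1}\sum_e|\tilde d_e-d_e|\le\varepsilon$. We observe $G$ and $\tilde d$.

Outliers are *uniform* if the $Z_e$ are independent and uniform on $S^2$. Item 2 also includes the cycle-consistent outliers of [1], where $Z_e=(\xi_i-\xi_j)/|\xi_i-\xi_j|$ for a Gaussian decoy layout $\xi$. Item 3 covers both sparse gross errors and small errors on all edges.

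Fix a depth $m\ge1$ and write $\theta_j=\rho\tau_j$. Put $J=0$ for uniform outliers and $J=m$ otherwise. Let

$$\bar s=\frac{\min\{1,\ \min_{1\le j\le 2m}|\theta_j|^{1/j}\}}{5(J+1)}.$$

### 2.1 Step 1: Re-Corruption

A *run* has parameters $k\in\{0,\dots,J\}$ and $s\in[0,\bar s]$. Draw $k$ independent copies $Z^1,\dots,Z^k$ of the outlier field. Independently for each edge, choose a source $b_e$:

- $b_e=\tilde d_e$ with probability $1/(J+1)$;
- $b_e=Z^l_e$ with probability $(1-\rho)/(J+1)$, for each $l=1,\dots,k$;
- no source otherwise.

If there is no source, draw $a_e$ uniformly from $S^2$. Otherwise draw $a_e$ with density

$$\omega_s(b_e,u)=1+\sum_{j=1}^{2m}(2j+1)\frac{(J+1)s^j}{\theta_j}L_j(\langle b_e,u\rangle)\tag{1}$$

relative to the uniform probability measure. This is a density, because $|(J+1)s^j/\theta_j|\le5^{-j}$ and $\sum_{j\ge1}(2j+1)5^{-j}=7/8$.

### 2.2 Step 2: Alternating Least Squares

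Start with all lengths $\ell_e=1$. Find the centered minimizer $y$ of $\sum_e|y_i-y_j-\ell_ea_e|^2$, set $\ell_e=\langle a_e,y_i-y_j\rangle$, and repeat. Let $Y_m(a)$ be the $m$th minimizer. No constraint against collapse is imposed.

Write $(By)_e=y_i-y_j$. Let $B^+$ be the pseudoinverse, and let $\Pi=BB^+$ be the orthogonal projection onto the range of $B$. With $(P_av)_e=a_e\langle a_e,v_e\rangle$,

$$Y_m(a)=B^+(P_a\Pi)^{m-1}a.\tag{2}$$

### 2.3 Step 3: Extrapolation

We extrapolate to $k=-1$ and $s=1$. The data already contain one copy of the outlier field, so $k=-1$ corresponds to none. For the nodes $s_i=i\bar s/(2m)$, $0\le i\le2m$, the Lagrange weights are

$$\alpha_k=(-1)^k\binom{J+1}{k+1},\qquad \gamma_i=\prod_{l\ne i}\frac{1-s_l}{s_i-s_l}.$$

> **Algorithm 1 (ReX).**
> 1. For $0\le k\le J$ and $0\le i\le 2m$, generate $a^{k,i}$ by the run $(k,s_i)$.
> 2. Compute each $Y_m(a^{k,i})$.
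> 3. Return $\hat x=\sum_{k,i}\alpha_k\gamma_iY_m(a^{k,i})$.

Apart from sampling, the cost is $O(m^3)$ linear solves with the Laplacian of $G$.

## 3 Theoretical Guarantees for ReX

**Definition (Regular layout).** Let $D\in\{1,2,3\}$, $K\ge2$ and $h=n^{-1/D}$. A *support* is a connected set $\Sigma\subset\mathbb R^3$ that is a union of at most $K$ charts $U_\alpha$ with the following properties.

- **(S1)** For each chart, some orthogonal projection $\pi_\alpha:\mathbb R^3\to\mathbb R^D$ satisfies $|\pi_\alpha p-\pi_\alpha p'|\ge|p-p'|/K$ on $U_\alpha$. The image $\Omega_\alpha=\pi_\alpha U_\alpha$ is open, has diameter at most $K$, and is star-shaped with respect to a ball of radius $1/K$.
- **(S2)** For each $p\in\Sigma$, one chart contains all points of $\Sigma$ within $1/K$ of $p$.

The pair $(G,x)$ is a *$K$-regular layout of dimension $D$* if the following hold for some support $\Sigma$.

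- **(L1)** Cameras are at least $h/K$ apart. Each camera is within $Kh$ of a point of $\Sigma$, and each point of $\Sigma$ is within $Kh$ of a camera.
- **(L2)** Edges have length at most $Kh$.
- **(L3)** A family $\mathcal T$ of triangles of $G$, with all angles at least $1/K$, covers every camera. Any two of them at distance $r$ are joined by a chain of at most $K(1+r/h)$ triangles of $\mathcal T$, with consecutive triangles sharing an edge.

Examples include quasi-uniform triangulations of a square, sphere or torus, and quasi-uniform tetrahedral meshes of a convex solid. Further short edges may be added. The maximum degree is bounded in terms of $K$. The locations are deterministic, and need be neither periodic nor smoothly spaced. ReX is not given $\Sigma$ or $\mathcal T$.

Let $\bar y\in\mathbb R^{3n}$ denote $y$ after centering and scaling to unit norm, with $\bar y=0$ for constant $y$. The relative root-mean-square error is

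$$\operatorname{err}(y,x)=\|\bar y-\bar x\|_2.$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$.

**Theorem 3.1 (Recovery on surfaces and volumes).** Let $(G,x)$ be $K$-regular of dimension $2$ or $3$, and let the noise be nondegenerate. Put $T_m=\max_{1\le j\le2m}|\tau_j|^{-1/j}$. Given $\rho$, the $\tau_j$ and a sampler for $Z$, ReX satisfies, for every $m\ge1$,

$$\mathbb E\operatorname{err}(\hat x,x)\le Ce^{-cm}+\left(\frac{C(J+1)T_m}{\rho}\right)^{2m}\left(\varepsilon+\frac1n\right)^{c}.\tag{3}$$

**Corollary 3.2.** In the setting of Theorem 3.1:

(a) Fix the noise law, and let $\varepsilon=0$ and $\rho=n^{-o(1)}$. There is a choice $m=O(\sqrt{\log n})$, independent of $K$, for which the expected error tends to zero uniformly over $K$-regular layouts.

(b) For exact inliers and uniform outliers, a suitable $m$ gives
$$\mathbb E\operatorname{err}(\hat x,x)\le C(\varepsilon+1/n)^{c/\log(2/\rho)}.$$

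If $\rho\to0$ in (a), almost every camera has no inlier edge, and a cycle-consistent decoy may explain almost all measurements exactly. The decoy causes no ambiguity because its locations are drawn independently, while the true edges are short.

For uniform outliers, the corruption parameters need not be known.

**Theorem 3.3 (Unknown noise and inlier probability).** Let $D\in\{2,3\}$, $\varepsilon=0$ and $\rho=n^{-o(1)}$, with uniform outliers. Fix a nondegenerate noise law that is *positively aligned*, meaning $\tau_1,\tau_2>0$. For each fixed $m$, the self-calibrated ReX of Appendix C uses only $G$, $d$ and $m$, and satisfies
$$\operatorname{err}(\hat x,x)\le Ce^{-cm}$$
with probability tending to one, uniformly over $K$-regular layouts.

The next two results show that the conditions on $\rho$ and on $D$ are necessary. Both hold with $\varepsilon=0$ and a known corruption law.

**Theorem 3.4 (Polynomially rare inliers).** Let $D\in\{2,3\}$ and $\delta>0$. There are $K_\delta$ and $c_\delta>0$ such that the following holds for large $n$, any $\rho\le n^{-\delta}$, and any noise and outlier laws. Every estimator has expected error at least $c_\delta$ on some $K_\delta$-regular layout of dimension $D$.

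Hence, for fixed nondegenerate noise and $D\in\{2,3\}$, **an estimator that is uniformly consistent on every $K$-regular class exists if and only if $\rho=n^{-o(1)}$.**

By *Gaussian noise* we mean that an inlier direction is the normalization of a sample from $N(d_e^*,\sigma^2I_3)$.

**Theorem 3.5 (Scale drift along curves).** Assume Gaussian noise with $\sigma>0$, and let $\rho$ be arbitrary. For large $n$, every $K$-regular layout $(G,x)$ of dimension $1$ has a $2K$-regular companion $(G,x')$ with $\operatorname{err}(x',x)\ge c$, whose data law is within total variation $C/(\sigma\sqrt n)$ of that of $x$. This includes closed loops.

**Remark 3.6 (Nondegenerate noise).** Exact inliers have $\tau_j=1$. For Gaussian noise, the density at $t=\langle d_e,d_e^*\rangle$ is proportional to $\int_0^\infty r^2e^{-r^2/2\sigma^2}e^{rt/\sigma^2}dr$. This is a power series in $t$ with positive coefficients. Since $\int_{-1}^1t^iL_j\,dt\ge0$, strictly for $i=j$, every $\tau_j$ is positive for every $\sigma$. For the tangent-plane noise of [1], each $\tau_j$ is analytic in $\sigma>0$ and tends to $1$ as $\sigma\to0$. That noise is therefore nondegenerate for all but countably many $\sigma$.

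**Remark 3.7 (Random long edges).** Suppose each edge of $G$ lies in at least two triangles. Add each pair at graph distance at least three as a false edge, independently with probability $p\le n^{-1+o(1)}$. The expected number of false edges lying in two or more triangles is $O(n^2p(p+np^2)^2)=o(1)$. Deleting all edges in fewer than two triangles thus restores $G$ with probability tending to one.

Table 1 places these results among earlier ones. The earlier theorems give exact recovery and are not implied by ours. In our regime exact recovery is impossible, since a camera with no inlier edge can be moved slightly without changing the data.

| Theory | Degrees | Corrupted fraction | Conclusion |
|---|---|---|---|
| ShapeFit, LUD, Cycle-Sync [2, 4, 5] | polynomial | vanishing, adversarial | exact |
| TriP [1] | $n-1$ | below $1/24$, adversarial | exact clean scales |
| ReX, regular layouts, $D\ge2$ | bounded | $1-n^{-o(1)}$, random | vanishing error |

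*Table 1: Guarantees from directions alone in $\mathbb R^3$.*

## 4 Conclusion and Limitations

On regular layouts, the dimension decides whether scale drift can be avoided. Along a curve, any fixed Gaussian noise prevents consistent recovery. On a surface or in a volume, every level of Gaussian noise and every fixed fraction of uniform outliers below one can be tolerated.

The results are asymptotic, the exponents may be small, and we report no experiments. We assume known rotations and comparable edge lengths. Coherent outliers must be locally dependent with a known law, up to the budget $\varepsilon$. The constant $K_\delta$ in Theorem 3.4 depends on $\delta$, so the threshold for one fixed class remains open, as does the optimal error exponent.

## References

1. Z. Fan, W. Li, J. Wang, Y. Shi. TriP: A triangle puzzle approach to robust translation averaging. arXiv:2605.07143.
2. P. Hand, C. Lee, V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 2018.
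3. O. Özyeşil, A. Singer. Robust camera location estimation by convex programming. *CVPR*, 2015.
4. G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.*, 2018.
5. S. Li, Y. Shi, G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329.
6. F. Chen, Y. Wang, Y. Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889.
7. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.
8. J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, 1994.
9. K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.*, 2017.
10. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
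11. M. Brand, M. Antone, S. Teller. Spectral solution of large-scale extrinsic camera calibration as a graph embedding problem. *ECCV*, 2004.
12. K. Astala, S. Rohde, E. Saksman, T. Tao. Homogenization of iterated singular integrals with applications to random quasiconformal maps. *Rev. Mat. Iberoam.*, 2022.
13. N. D. Mermin. Crystalline order in two dimensions. *Phys. Rev.*, 1968.
14. G. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011, Lemma III.3.1.
15. N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.
16. J. Lewis. On very weak solutions of certain elliptic systems. *Comm. Partial Differential Equations*, 1993.
17. P. Hajłasz, P. Koskela. Sobolev met Poincaré. *Mem. Amer. Math. Soc.*, 2000.

# Appendix

## A Geometry of Regular Layouts

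**Overview.** We prove three deterministic estimates. A Poincaré inequality limits the number of large-scale modes. A Korn inequality controls scale. An $\ell^q$ bound keeps any single edge from having much influence. We may assume that $n$ is large in terms of $K$, since (3) is otherwise trivial. Unmarked norms are Euclidean.

### A.1 Volume growth and interpolation

By (S1), each $\Omega_\alpha$ is $C$-bi-Lipschitz to the unit ball through the radial map, and hence so is each chart. Thus $\Sigma$ has diameter at most $C$, and its balls of radius $r\le C$ have $D$-dimensional measure $\asymp r^D$.

Let $V(i,r)=\{j:|x_j-x_i|\le r\}$. By (L1),

$$|V(i,r)|\asymp(r/h)^D\qquad(h\le r\le C).\tag{4}$$

By (L1)–(L3), graph distance is comparable to $|x_i-x_j|/h$.

Let $N_i=\{p\in\Sigma:|p-x_i|<2Kh\}$. These sets cover $\Sigma$, have bounded overlap, and have measure $\asymp h^D$. Dividing the functions $(2Kh-|p-x_i|)_+$ by their sum gives a partition of unity $\chi_i$ on $\Sigma$. Each $\chi_i$ is $C/h$-Lipschitz and vanishes outside $N_i$.

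We also use a gluing inequality. For $q\in\{1,2\}$ and any constants $a_\alpha$,

$$\inf_a\|f-a\|_{L^q(\Sigma)}\le C\sum_\alpha\|f-a_\alpha\|_{L^q(U_\alpha)}.\tag{5}$$

To prove it, assign to each $p$ a chart as in (S2). The charts of two points within $1/(2K)$ overlap in measure at least $c$. Their constants therefore differ by at most $C$ times the sum in (5). Since $\Sigma$ is connected, such overlaps link all the assigned charts, and there are at most $K$ of them.

**Lemma A.1 (Poincaré inequalities).** For $u:[n]\to\mathbb R$, put $\nabla_iu=\max_{j\sim i}|u_i-u_j|$. Let $g_i$ be the largest average of $\nabla u$ over the sets $V(i,r)$, $r\ge0$. Then

$$|u_i-u_j|\le C\frac{|x_i-x_j|}{h}(g_i+g_j),\qquad \|g\|_q\le C\|Bu\|_q\quad(3/2\le q\le2).\tag{6}$$

Moreover $\|B^+\|\le C/h$. For $0<\eta\le1$, there is an orthogonal projection $A_\eta$ of rank at most $C\eta^{-3}$ such that, for all $u$,

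$$\|u-A_\eta u\|\le C(\eta/h)\|Bu\|.\tag{7}$$

*Proof.* Let $U=\sum_j\chi_ju_j$, and let $S_j$ be the sum of $\nabla u$ over $V(j,Ch)$. On $N_j$, the function $U$ is within $CS_j$ of $u_j$ and is $CS_j/h$-Lipschitz.

On a ball of $\Sigma$ of radius $r$, the $L^1$ distance from $U$ to the constants is at most $Cr$ times the integral of its local Lipschitz constant over the concentric ball of radius $Cr$. For $r\le1/K$, this is the Poincaré inequality on convex sets, applied after mapping a chart to the unit ball. For larger $r$, apply that inequality in every chart and use (5).

Returning to the cameras, we obtain for $r\ge h$

$$\inf_a\operatorname*{avg}_{j\in V(i,r)}|u_j-a|\le C\frac rh\operatorname*{avg}_{j\in V(i,Cr)}\nabla_ju\le C\frac rh g_i.$$

Summing over dyadic radii and using (4) shows that $u_i$ is within $C(r/h)g_i$ of the average of $u$ over $V(i,r)$. For $r=\max(h,|x_i-x_j|)$, the set $V(j,r)$ lies in $V(i,2r)$ and has comparable size. This gives the first part of (6). The second is the Hardy–Littlewood maximal theorem for a doubling measure.

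Let $A_\eta$ average over the cameras in each cube of a grid of side $\eta$. Averaging (6) over $j$ in the cube of $i$, squaring and summing gives (7). Using one cube for all cameras gives the bound on $B^+$. ∎

### A.2 A Korn inequality for directions

**Lemma A.2 (Directions control scale).** If $D\ge2$, then every $y\in\mathbb R^{3n}$ satisfies

$$\min_{\lambda\in\mathbb R}\|B(y-\lambda x)\|\le C\|(I-P_{d^*})By\|.$$

*Proof.* Write $(By)_e=\lambda_e(Bx)_e+r_e$ with $r_e\perp d_e^*$, so that $r=(I-P_{d^*})By$.

*Local step.* Orient the edges $e,f,g$ of a triangle of $\mathcal T$ cyclically. Summing around it gives

$$(\lambda_e-\lambda_g)(Bx)_e+(\lambda_f-\lambda_g)(Bx)_f=-(r_e+r_f+r_g).$$

By the bounds on angles and lengths, the three scales differ by at most $C(|r_e|+|r_f|+|r_g|)/h$.

For each camera $i$, let $\lambda_i$ be the scale of an edge of a triangle of $\mathcal T$ containing $i$. Let $R_i^2$ be the sum of $|r_e|^2$ over edges within $Ch$ of $x_i$, so $\sum_iR_i^2\le C\|r\|^2$. If $|x_i-x_j|\le4Kh$, then (L3) joins the two chosen triangles by a chain of bounded length. The chain contains a path from $i$ to $j$. Hence

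$$|y_j-y_i-\lambda_i(x_j-x_i)|+h|\lambda_j-\lambda_i|\le CR_i.\tag{8}$$

*Interpolation.* On $\Sigma$ define

$$\Lambda=\sum_j\chi_j\lambda_j,\qquad W(p)=\sum_j\chi_j(p)\big(y_j+\lambda_j(p-x_j)\big).$$

By (8), on $N_i$ we have $|\Lambda-\lambda_i|\le CR_i/h$, and $W(p)-\lambda_ip$ is $CR_i/h$-Lipschitz.

Fix a chart. On $\Omega_\alpha$, put $u=\pi_\alpha\circ W\circ\pi_\alpha^{-1}$ and $\lambda=\Lambda\circ\pi_\alpha^{-1}$. Then

$$\nabla u=\lambda I_D+M,\qquad \|M\|_{L^2}^2\le Ch^{D-2}\|r\|^2.$$

*Continuum step.* We use Bogovskiĭ's theorem [14]. On a bounded domain that is star-shaped with respect to a ball, every mean-zero $f\in L^2$ equals $\operatorname{div}\varphi$ for some $\varphi\in H_0^1$ with $\|\nabla\varphi\|_{L^2}\le C\|f\|_{L^2}$. The constant depends only on the dimension and on the ratio of the diameter to the radius of the ball.

Apply this to $f=\lambda-\lambda_\alpha$, where $\lambda_\alpha$ is the mean of $\lambda$. Integration by parts gives $\int\operatorname{div}u\operatorname{div}\varphi=\int\operatorname{tr}(\nabla u\nabla\varphi)$. Substituting for $\nabla u$,

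$$(D-1)\|f\|_{L^2}^2=\int\big(\operatorname{tr}(M\nabla\varphi)-f\operatorname{tr}M\big)\le C\|M\|_{L^2}\|f\|_{L^2}.$$

Since $D\ge2$, we get $\|f\|_{L^2}\le C\|M\|_{L^2}$.

By (5), some constant $\lambda_*$ satisfies $\|\Lambda-\lambda_*\|^2_{L^2(\Sigma)}\le Ch^{D-2}\|r\|^2$. Integrating over the sets $N_i$ gives $h^2\sum_i|\lambda_i-\lambda_*|^2\le C\|r\|^2$. Applying (8) to each edge now yields $\|B(y-\lambda_*x)\|\le C\|r\|$. ∎

### A.3 Higher integrability

**Lemma A.3 (Meyers estimate).** There is $q>2$, depending only on $K$, such that $\|\Pi f\|_q\le C\|f\|_q$ for all $f$.

*Proof.* We use Lipschitz truncation [16]. The projection $\Pi$ is symmetric and acts on each coordinate separately. It is therefore enough to prove the bound for scalar $f$ and one exponent $a=2-\delta\in[3/2,2)$.

Write $\Pi f=Bu$, and assume that this is nonzero. Take $g$ from Lemma A.1 and put $g_e=\max(g_i,g_j)$ for $e=(i,j)$. Then $g_e>0$ and $g_e\ge|(Bu)_e|$. Below, norms of $g$ are taken over edges.

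For $t>0$, (6) shows that $u$ is $Ct/h$-Lipschitz on the cameras with $g_i\le t$. Extend it to a function $u^t$ on all cameras with the same Lipschitz constant, taking $u^t=0$ if that set is empty. Then $|Bu^t|\le Ct$. Since $\langle Bu-f,Bu^t\rangle=0$,

$$\sum_{g_e\le t}|(Bu)_e|^2\le\sum_{g_e\le t}|f_e|g_e+Ct\sum_{g_e>t}(g_e+|f_e|).$$

Multiply by $\delta t^{-1-\delta}$ and integrate over $t>0$. With Hölder's inequality, this gives

$$I:=\sum_e|(Bu)_e|^2g_e^{-\delta}\le C\|f\|_a\|g\|_a^{a-1}+C\delta\|g\|_a^a.$$

Hölder's inequality also gives $\|Bu\|_a^a\le I^{a/2}\|g\|_a^{a\delta/2}$. Together with (6), this implies $\|g\|_a^a\le CI$. The constants do not depend on $\delta$. For small $\delta$ we absorb the last term and obtain $\|Bu\|_a\le\|g\|_a\le C\|f\|_a$. ∎

## B Theory for ReX

**Overview.** We show that the iteration is accurate on clean data, that each run concentrates, and that extrapolation returns the clean value in expectation.

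Put $F(a)=hn^{-1/2}Y_m(a)$ and $\kappa=1/2-1/q$, with $q$ from Lemma A.3. Let $v_t(a)=(\Pi P_a)^ta$. Since $P_aa=a$, we have $v_m=BY_m$. For every field $a$ of unit vectors,

$$\|v_t(a)\|\le C\sqrt n,\qquad\|v_t(a)\|_q\le C^{t+1}n^{1/q},\qquad\|F(a)\|\le C.\tag{9}$$

**Lemma B.1 (Clean convergence).** Let $D\ge2$, and center $x$. There is $\beta>0$ with $\|\beta x\|\ge c$ and $\|F(d^*)-\beta x\|\le Ce^{-cm}$.

*Proof.* On the range of $\Pi$, the operator $\Pi P_{d^*}$ is positive semidefinite and fixes $z=Bx$. If $v$ is in this range and $v\perp z$, then Lemma A.2 gives

$$\langle v,\Pi P_{d^*}v\rangle=\|v\|^2-\|(I-P_{d^*})v\|^2\le(1-c)\|v\|^2.$$

Hence $\|v_m(d^*)-\beta_0z\|\le Ce^{-cm}\sqrt n$, where

$$\beta_0=\frac{\langle d^*,z\rangle}{\|z\|^2}=\frac{\sum_e|z_e|}{\sum_e|z_e|^2}\ge\frac1{Kh}.$$

Apply $hn^{-1/2}B^+$ and take $\beta=hn^{-1/2}\beta_0$. By (4), a ball of small constant radius contains at most half of the cameras. Thus $\|x\|\ge c\sqrt n$, and $\|\beta x\|\ge c$. ∎

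**Lemma B.2 (Stability and concentration).** If two fields $a,a'$ differ only on an edge set $S$, then

$$\|F(a)-F(a')\|\le C^m(|S|/n)^\kappa.\tag{10}$$

If $a$ is produced by a run with $\tilde d=d$, then

$$\mathbb E\|F(a)-\mathbb EF(a)\|\le C^mn^{-2\kappa/5}.\tag{11}$$

*Proof.* Put $b_0=a-a'$ and $b_t=(P_a-P_{a'})v_t(a')$ for $t\ge1$. Telescoping gives

$$v_m(a)-v_m(a')=\sum_{t=0}^{m-1}(\Pi P_a)^{m-1-t}\Pi b_t.\tag{12}$$

Each $b_t$ is supported on $S$. By (9) and Hölder's inequality, $\|b_t\|\le C^m|S|^\kappa n^{1/q}$. Since $\|B^+\|\le C/h$, this proves (10).

For (11), group the randomness of the data and of the run into independent variables, one for each vertex and one for each edge. Resampling variable $\iota$ changes $a$ only on a fixed edge set $S_\iota$ of bounded size. Each edge belongs to three of these sets.

Fix a unit vector $w\in\mathbb R^{3n}$, and put $w_t=h\Pi(P_a\Pi)^{m-1-t}(B^+)^\top w$. Then $\|w_t\|\le C$, and $w_t$ does not depend on $\iota$. By (12), resampling variable $\iota$ changes $\langle w,F\rangle$ by at most

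$$C^mn^{-\kappa}\sum_t\|\mathbf 1_{S_\iota}w_t\|.$$

The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Hence $\operatorname{Var}\langle w,F\rangle\le C^mn^{-2\kappa}$.

By (7) and (9), $\|F-A_\eta F\|\le C\eta$ always holds. Summing the variance bound over an orthonormal basis of the range of $A_\eta$ gives

$$\mathbb E\|F-\mathbb EF\|^2\le C\eta^2+C^m\eta^{-3}n^{-2\kappa}.$$

Take $\eta=n^{-2\kappa/5}$. ∎

**Lemma B.3 (Exact extrapolation).** If $\tilde d=d$, then $\sum_{k,i}\alpha_k\gamma_i\,\mathbb EF(a^{k,i})=F(d^*)$.

*Proof.* By (2), each monomial of $F$ involves at most $m$ edges and has degree $2m-1$. Its degree is odd in exactly one edge. Expanding in spherical harmonics, each coordinate of $F$ is a linear combination of products

$$f(a)=\prod_{e\in S}f_e(a_e).$$

Here $|S|\le m$, the harmonic $f_e$ has degree $j_e\ge1$, the degrees sum to less than $2m$, and exactly one of them is odd.

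By the Funk–Hecke formula, inlier noise multiplies the mean of $f_e$ by $\tau_{j_e}$. Likewise, sampling from (1) gives mean $(J+1)s^{j_e}f_e(b_e)/\theta_{j_e}$. An edge with no source gives mean zero.

Write $Z^0=Z$, and weight each case by its probability. An edge whose source is an inlier contributes $s^{j_e}f_e(d_e^*)$. For each $l=0,\dots,k$, an edge whose source is $Z^l_e$ contributes $(1-\rho)s^{j_e}f_e(Z_e^l)/\theta_{j_e}$. Define

$$\nu(A)=\mathbb E\prod_{e\in A}\frac{(1-\rho)f_e(Z_e)}{\theta_{j_e}}.$$

Sum over the set $S_*$ of edges with inlier sources, and partition the other edges according to the copy of $Z$ that they use. The copies are independent, so

$$\mathbb Ef(a)=s^{\sum j_e}\sum_{S_*\subset S}\ \prod_{e\in S_*}f_e(d_e^*)\sum_{\mathcal A}(k+1)_{|\mathcal A|}\prod_{A\in\mathcal A}\nu(A).$$

Here $\mathcal A$ ranges over partitions of $S\setminus S_*$ into nonempty blocks, and $(k+1)_r$ is the falling factorial.

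This is a polynomial of degree at most $2m$ in $s$ and at most $m$ in $k$. For uniform outliers every $\nu(A)$ vanishes, so it is constant in $k$. In both cases the Lagrange weights return its value at $(k,s)=(-1,1)$. At that point only the term $S_*=S$ survives, and it equals $f(d^*)$. ∎

**Proof of Theorem 3.1.** Since $|L_j'|\le j(j+1)/2$, the density (1) is $2$-Lipschitz in its source. Two sources $b,b'$ therefore give laws within total variation $|b-b'|$.

We can thus couple each run on $\tilde d$ with a run on $d$ so that they differ on at most $\varepsilon|E|$ edges in expectation. By (10) and Jensen's inequality, the two values of $F$ differ by at most $C^m\varepsilon^\kappa$ in expectation.

The weights satisfy

$$\sum_k|\alpha_k|\le2^{m+1},\qquad\sum_i|\gamma_i|\le\sum_i\frac{(2m/\bar s)^{2m}}{i!\,(2m-i)!}\le(2e/\bar s)^{2m}.$$

Lemmas B.1–B.3 now give

$$\mathbb E\|hn^{-1/2}\hat x-\beta x\|\le Ce^{-cm}+(C/\bar s)^{2m}\big(\varepsilon^\kappa+n^{-2\kappa/5}\big).$$

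Finally, $1/\bar s\le5(J+1)T_m/\rho$, and $\operatorname{err}(\hat x,x)\le2\|hn^{-1/2}\hat x-\beta x\|/\|\beta x\|$. ∎

**Proof of Corollary 3.2.** For (a), take the largest $m$ with $(m(m+1)T_m/\rho)^{2m^2}\le n$. Every fixed $m$ eventually qualifies, so $m\to\infty$. Also $m=O(\sqrt{\log n})$. Once $m\ge C$, the second term of (3) is at most $n^{1/m-c}$.

For (b), we have $J=0$ and $T_m=1$. Put $\delta=\varepsilon+1/n$ and $m=\lfloor c_1\log(1/\delta)/\log(2/\rho)\rfloor$. For small $c_1$, the second term of (3) is at most $\delta^{c/2}$, and the first has the stated form. If this $m$ is less than one, the claim follows from $\operatorname{err}\le2$. ∎

## C Extension to Unknown Noise

**Overview.** The true directions of a triangle are coplanar. This gives enough moment equations to determine the even $\theta_j$, and the odd $\theta_j$ up to a common factor. That factor only rescales the output.

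In this section $m$ is fixed, and auxiliary constants may depend on $m$ and on the noise law. Put $\tilde\theta_j=\theta_j$ for even $j$ and $\tilde\theta_j=\theta_j/\theta_1$ for odd $j$. These numbers and their reciprocals have absolute value at most $n^{o(1)}$.

Let $Q$ be a polynomial in the edge directions, and let $t=(t_1,t_2,\dots)$. Define $Q^t$ by dividing each product of harmonics in $Q$ by $\prod_et_{j_e}$, where $t_0=1$. Then $\mathbb EQ^\theta(d)=Q(d^*)$. Below, $(a,b,c)$ denotes the directions of a triangle, signed so that they run around it.

**The calibration.** Set $\hat\theta_1=1$. Let $Q_2$ be the average of $\det(a,b,c)^2$ over all triangles of $G$. With $t_2=1/w$, the quantity $Q_2^t(d)$ is a polynomial of degree at most three in $w$. Let $1/\hat\theta_2$ be its smallest positive root.

For $3\le j\le2m$, let $Q_j$ be the average, over ordered pairs of distinct triangles $(a,b,c)$ and $(a,b',c')$ sharing an edge, of

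$$\det(a,b',c')^2\cdot\begin{cases}\det(a,b,c)^{j-2},&j\text{ even},\\ \det(a,b,c)^{j-3}\langle a,b+c\rangle,&j\text{ odd}.\end{cases}$$

Each summand has degree $j$ in $a$ and lower degree in each other edge. Write $Q_j=H_j+O_j$, where $H_j$ collects the terms containing a harmonic of degree $j$. With $t=(\hat\theta_1,\dots,\hat\theta_{j-1},1)$, set

$$\hat\theta_j=-H_j^t(d)/O_j^t(d).$$

Self-calibrated ReX is Algorithm 1 with $J=0$ and with $\hat\theta$ in place of $\theta$. If any step is undefined, it returns zero.

**Lemma C.1.** With probability tending to one, $|\hat\theta_j/\tilde\theta_j-1|\le n^{-1/3}$ for all $j\le2m$.

*Proof.* Regard $Q_2^t(d)$, $H_j^t(d)$ and $O_j^t(d)$ as polynomials in the $1/t_l$. Each coefficient is an average of $\Theta(n)$ bounded terms with a dependency graph of bounded degree. Its variance is therefore $O(1/n)$. By (L3), a constant fraction of the triangles, and of the adjacent pairs, lie in $\mathcal T$.

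*The case $j=2$.* Put $u=\theta_2w$. The expectation of $Q_2^t(d)$ is

$$f(u)=(1-u)\Big[\tfrac13Au^2+\tfrac29(1-u)(1+2u)\Big],$$

where $A$ is the average over triangles of the sum of the squared sines of their angles. To check this for $0\le u\le1$, keep each true direction with probability $u$ and otherwise make it uniform. The mean of $\det^2$ is $0$ if none is replaced, $|b\times c|^2/3$ if only $a$ is replaced, and $2/9$ if at least two are replaced.

The number $A$ is bounded away from zero. So $f(u)/(1-u)$ is bounded away from zero on $[0,1)$, and $f'(1)=-A/3$. In the variable $u$, the empirical coefficients differ from those of $f$ by $O_P(n^{-1/2+o(1)})$. As $\theta_2>0$, the smallest positive root is at $u=1+O_P(n^{-1/2+o(1)})$.

*The case $j\ge3$.* Coplanarity gives $O_j(d^*)=-H_j(d^*)$. We first show that $H_j(d^*)$ is bounded away from zero.

For one summand, the normals $N=b\times c$ and $N'=b'\times c'$ are orthogonal to $a$. Its degree-$j$ component is obtained by replacing $a$ by a variable $z\in S^2$ and integrating against $(2j+1)L_j(\langle a,z\rangle)$. Write $z=ra+\sqrt{1-r^2}\,v$, with $v$ a unit vector orthogonal to $a$. For even $j$ the result is

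$$\frac{2j+1}2\int_{-1}^1L_j(r)(1-r^2)^{j/2}dr\ \cdot\ \operatorname*{avg}_v\langle v,N'\rangle^2\langle v,N\rangle^{j-2}.$$

For odd $j$ it is

$$\frac{2j+1}2\int_{-1}^1L_j(r)\,r(1-r^2)^{(j-1)/2}dr\ \cdot\ \langle a,b+c\rangle\operatorname*{avg}_v\langle v,N'\rangle^2\langle v,N\rangle^{j-3}.$$

Both integrals are nonzero, because $L_j$ is integrated against a polynomial of degree exactly $j$. The averages are nonnegative. Also $-\langle a,b+c\rangle$ is the sum of the cosines of two angles of a triangle, so it is nonnegative. All these factors are bounded away from zero when both triangles lie in $\mathcal T$. Thus the summands cannot cancel, and $H_j(d^*)$ is bounded away from zero.

Now take $t=(\tilde\theta_1,\dots,\tilde\theta_{j-1},1)$. For even $j$, only even harmonics occur. The means of $H_j^t(d)$ and $O_j^t(d)$ are then $\theta_jH_j(d^*)$ and $-H_j(d^*)$. For odd $j$, each term is odd in exactly two edges, one of which is $a$. The means are then $\theta_1\theta_jH_j(d^*)$ and $-\theta_1^2H_j(d^*)$.

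In both cases, minus the ratio of the means is $\tilde\theta_j$, and both means have absolute value at least $n^{-o(1)}$. Induction on $j$ gives relative error $O_P(n^{-1/2+o(1)})$. ∎

**Proof of Theorem 3.3.** First run ReX with $\tilde\theta$. Each product of harmonics in $F$ has exactly one odd factor. The computation in Lemma B.3 therefore gives the extrapolated mean $\theta_1F(d^*)$. The weights are $n^{o(1)}$, so by (11) the fluctuation is $O_P(n^{-2\kappa/5+o(1)})$.

Now replace $\tilde\theta$ by $\hat\theta$, and condition on data for which the conclusion of Lemma C.1 holds. The densities (1) change by $O(n^{-1/3})$, and the weights change by at most $n^{-1/3+o(1)}$. By coupling, (9) and (10), the normalized output changes by $O_P(n^{-\kappa/3+o(1)})$.

Both errors are negligible compared with $\theta_1=n^{-o(1)}$. Since $\theta_1>0$, Lemma B.1 completes the proof. ∎

## D Lower Bounds

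**Overview.** For Theorem 3.4, we build strips of triangles whose length cannot be inferred from any $m$ edges, and arrange them in a grid. For Theorem 3.5, we vary the scale slowly along the curve.

### D.1 Strips with hidden length

A *strip* has vertices $(X_k,0)$ and $(X_k,H_k)$ for $0\le k\le N$, where $X_k$ is increasing, $H_k>0$ and $H_0=H_N=1$. Its $k$th *panel* is the trapezoid between $X_{k-1}$ and $X_k$, with its four sides and its rising diagonal as edges.

The *shape* of a panel consists of its height ratio $H_k/H_{k-1}$ and its relative width $(X_k-X_{k-1})/H_{k-1}$. The shape determines the directions of all edges of the panel. The *length* of the strip is $X_N-X_0$.

**Lemma D.1.** For every $m$, there are two finitely supported distributions on strips with the same number of panels such that:

- any $m$ panel shapes have the same joint law under both distributions;
- the length is always $\ell$ under the first and always $\ell'$ under the second, with $\ell\ne\ell'$.

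*Proof.* Put $M=m(m+2)$. For $s\in\{1,2\}^M$, let $H(s)=\prod_js_j$. Our strips have four consecutive blocks:

1. a flat block of height $1$ and total width $U$;
2. $M$ panels of relative width $1$ and height ratios $s_j$;
3. a flat block of height $H(s)$ and total width $H(s)W$;
4. $M$ panels of relative width $1$ and height ratios $1/s_j$.

The length is $U+H(s)W+r(s)$, where $r(s)$ is the total width of blocks 2 and 4, an integer. Let $\Gamma=\{1,2\}^M\times\{1,\dots,m+1\}$. Choose an integer $\ell$ so large that

$$U_\ell(s,W):=\ell-r(s)-H(s)W\ge2\quad\text{on }\Gamma.$$

Let $\mathcal F$ be the span of the functions of $s$ that depend on at most $m$ coordinates. Equivalently, $\mathcal F$ consists of the multilinear polynomials of degree at most $m$. Let $\mathcal P$ be the space of polynomials in $(U,W)$ of total degree at most $m$ with coefficients in $\mathcal F$.

*Claim: if $P\in\mathcal P$ and $P(s,U_\ell(s,W),W)=0$ on $\Gamma$, then $P=0$.*

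Suppose that $P\ne0$. Let $\sum_{b=0}^tf_b(s)U^bW^{t-b}$ be its top homogeneous part. For each $s$, the substituted polynomial in $W$ has $m+1$ zeros, so it vanishes identically. Its coefficient of $W^t$ gives

$$\sum_{b=0}^t(-1)^bH(s)^bf_b(s)=0.\tag{13}$$

Choose $a$ with $f_a\ne0$, and a monomial $\prod_{j\in S}s_j$ of $f_a$ of maximal degree. For each $b\neq a$, choose a set $S_b$ of $m+1$ coordinates, so that these sets and $S$ are pairwise disjoint. For every such $b$ and every $j\in S_b$, apply to (13) the operator

$$g\longmapsto g|_{s_j=2}-2^b\,g|_{s_j=1}.$$

Every monomial of $f_b$ misses a coordinate of $S_b$, so each term with $b\ne a$ is annihilated.

The term $a$ becomes a multilinear polynomial times the $a$th power of the product of the remaining variables. By the maximality of $S$, the coefficient of $\prod_{j\in S}s_j$ in this polynomial is the original one times $\pm\prod_{b\ne a}(2^a-2^b)^{m+1}$. This is nonzero, contradicting (13). The claim follows.

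By the claim and duality, the map

$$\mu\longmapsto\Big(P\mapsto\sum_{\Gamma}\mu(s,W)\,P(s,U_\ell(s,W),W)\Big)$$

from $\mathbb R^\Gamma$ to the dual of $\mathcal P$ is onto. It depends continuously on $\ell$, so it has bounded right inverses at nearby values.

Let $\mu$ be uniform on $\Gamma$. For a rational $\ell'\ne\ell$ close enough to $\ell$, there is then a positive $\mu'$ whose image at $\ell'$ equals that of $\mu$ at $\ell$. Since $1\in\mathcal P$, it is a probability vector. Draw $(s,W)$ from $\mu$ with $U=U_\ell$, or from $\mu'$ with $U=U_{\ell'}$.

It remains to fill the flat blocks. All values of $U$ and $W$ are rationals in $[1,\ell+1]$. Give each flat block $R\ge m$ panels of relative width $1/R$ or $(\ell+1)/R$. The two blocks need $R(U-1)/\ell$ and $R(W-1)/\ell$ wide panels. Choose $R$ so that these are always integers, and place the wide panels uniformly at random, independently in the two blocks.

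The probability of a given pattern on $i$ panels of a flat block is a polynomial of degree at most $i$ in its number of wide panels. Thus, given $(s,U,W)$, the probability of any pattern of shapes on $m$ panels of the strip belongs to $\mathcal P$. Its mean is the same under both distributions. ∎

**Proof of Theorem 3.4.** Choose $m$ with $\delta(m+1)>1$. Constants in this proof depend on $m$.

For $D=2$, form a row by alternating $b$ unit-square panels with $b$ strips. Stack $b$ such rows at vertical spacing $2^M+1$. Join each unit square to the one above it by a triangulated rectangle. For $D=3$, stack $b$ such layers at unit spacing, and join the bottom edges of corresponding squares by triangulated rectangles.

Take the largest $b$ that uses at most $n$ cameras. Place the remaining $O(b^{D-1})$ cameras at the centers of distinct unit squares, each joined to both ends of the bottom edge.

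Draw all strips independently from one of the two distributions of Lemma D.1. This defines two priors on layouts with the same graph. Only finitely many triangle shapes occur, and neighboring cells are linked by triangle chains of bounded length. After scaling by $1/b$, every such layout is therefore $K_\delta$-regular, with an open box as its support.

Before scaling, each camera is within $O(1)$ of the lattice point of its cell. The horizontal lattice spacing is $\ell+1$ under one prior and $\ell'+1$ under the other, and the other spacings agree. For large $n$, any two layouts from different priors are thus at error at least some $c_0>0$ from each other.

The probability that some strip has more than $m$ inlier edges is $O(n\rho^{m+1})=o(1)$. Condition on any inlier set for which this does not happen. By Lemma D.1, the true directions on the inlier edges have the same joint law under both priors. So do the observations.

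The two data laws are therefore within total variation $o(1)$. By the triangle inequality, the expected errors of any estimator under the two priors sum to at least $c_0(1-o(1))$. ∎

### D.2 Scale drift along curves

**Proof of Theorem 3.5.** By (S1) and (S2), the support is an open arc or a loop of length $\asymp1$, on which arc distance is comparable to Euclidean distance. Parametrize it at constant speed by $\varphi$, defined on $(0,1)$ or on $\mathbb R/\mathbb Z$. Choose $t_i$ with $|x_i-\varphi(t_i)|\le Kh$.

The condition $\int_0^1g\varphi'\,dt=0$ imposes three linear constraints on $g$. It therefore has a solution in the span of $\cos2\pi t$, $\sin2\pi t$, $\cos4\pi t$ and $\sin4\pi t$ with a unit coefficient vector. Put $u(t)=\int_0^tg\varphi'$, which is well defined on a loop as well. For a small constant $\delta=\delta(K)>0$, define

$$x_i'=x_i+\delta\big[u(t_i)+g(t_i)(x_i-\varphi(t_i))\big].$$

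For any two cameras, integrating along the shorter arc,

$$x_i'-x_j'-(1+\delta g(t_i))(x_i-x_j)=\delta\int_{t_j}^{t_i}(g-g(t_i))\varphi'+\delta\,(g(t_i)-g(t_j))(x_j-\varphi(t_j)).$$

Since $g$ is Lipschitz and $h\le K|x_i-x_j|$,

$$\big|x_i'-x_j'-(1+\delta g(t_i))(x_i-x_j)\big|\le C\delta|x_i-x_j|^2.\tag{14}$$

Differences of cameras change by a relative amount $O(\delta)$. So do differences of support points when $\varphi$ is replaced by $\varphi+\delta u$. The chart images remain intervals. Hence $x'$ is $2K$-regular for small $\delta$.

By (14), each edge direction changes by at most $Ch=C/n$. Before normalization, the Gaussian measurements on all edges have total Kullback–Leibler divergence at most $C/(\sigma^2n)$. Normalizing and inserting outliers cannot increase it. Pinsker's inequality gives the stated total variation bound.

Finally, let $\eta=\operatorname{err}(x',x)$. There are $0<\lambda\le C$ and $b\in\mathbb R^3$ with $\sum_i|x_i'-\lambda x_i-b|^2\le C\eta^2n$. The residual $x_i'-\lambda x_i-b$ is a $C$-Lipschitz function of $x_i$. By (4), it is therefore at most $C\eta^{2/3}$ at every camera.

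The oscillation of $g$ is at least $c$, so some camera $i$ has $|1+\delta g(t_i)-\lambda|\ge c\delta$. Take a camera $j$ with $|x_i-x_j|\asymp r$, where $r$ is a small constant. Then (14) gives

$$c\delta r-C\delta r^2\le C\eta^{2/3}.$$

For small enough $r=r(K)$ the left side is a positive constant, so $\eta\ge c$. ∎
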